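# Causal Discovery from Event Sequences without Cause-Effect Matchings: Exact Identifiability and Optimal Observation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the event model of Cüppers, Xu, Musa and Vreeken, each event may trigger one event of each child type, either instantly or after a random delay. Their main theorem recovers the causal graph in the limit of infinite data, provided that the true matching of causes to effects is supplied. We remove this assumption and determine how much data is needed.

We first characterize exactly which part of the graph is identifiable, allowing unknown nonparametric delays and delayed feedback. We then give an estimator for that part and prove its optimality. For $p$ event types with comparable rates and bounded mean cascade size, trigger probabilities at least $\alpha$, and delays and inter-event times of mean at most $\tau$, the minimax observation time is of order $\tau\alpha^{-5}\log p$. The exponent is 2 if all effects are delayed and 3 if all are instant. Mixing the two kinds of effect is thus strictly harder than either kind alone.

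## 1 Introduction

An alarm log records when each alarm fired, but not which earlier alarm set it off. Does such a log determine the causal graph? If so, how long must it be?

Cüppers et al. [1] introduced a model of one-to-one triggering for such data, together with the CASCADE algorithm. Their main result (Theorem 4) states that CASCADE recovers a directed acyclic graph (DAG) asymptotically, assuming the true matchings and the Algorithmic Markov Condition. It builds on two bivariate results, which require low noise for instant effects and an entropy inequality for delayed effects. Knowing the matchings is a strong assumption, since a single matched pair reveals an edge.

In this paper, we use only the times and types of the events and need none of these four conditions. We show that the only ambiguity is the choice of root in certain trees of instant edges. For the rest of the graph, we determine the observation time needed for exact recovery with probability $1-\delta$. With event rates of order $\lambda$ and $\lambda\tau\ge1$, it is as follows.

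| Effects | Necessary and sufficient time, up to constants |
|---|---|
| delayed only | $\tau\,\alpha^{-2}\log(p/\delta)$ |
| instant only | $\lambda^{-1}\alpha^{-3}\log(p/\delta)$ |
| both | $\tau\,\alpha^{-5}\log(p/\delta)$ |

The last row is our main result. Its upper bound needs no bound on degrees, no weak coupling, and no smoothness of the delay laws. It is uniform in the load $\lambda\tau$, so it holds even when each effect has arbitrarily many plausible causes. Its lower bound holds already for DAGs with a known uniform delay law.

## 2 Preliminaries

For finite signed measures on $\mathbb R$, products denote convolution, and a number stands for that multiple of the Dirac measure $\delta_0$. We write $\tilde\nu$ for the reflection of $\nu$ and $[\nu]_+$ for its restriction to $(0,\infty)$. For a matrix of measures, $X^*$ is the reflected transpose. The unit vectors are $e_j$.

**Norms** We use
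$$|\nu|_1=\int(1+|t|)\,|\nu|(dt),\qquad \|\nu\|=\sup_{h\ge1}\frac1h\sup_{I\subseteq[-h,h]}|\nu(I)|,$$
where $I$ ranges over intervals, including single points. Neither norm increases under reflection or restriction to an interval. Since $h+|t|\le h(1+|t|)$ for $h\ge1$,
$$\|\mu\nu\|\le|\mu|_1\|\nu\|,\qquad|\mu\nu|_1\le|\mu|_1|\nu|_1. \tag{1}$$
For vectors, $\|\cdot\|$ is the maximum and $|\cdot|_1$ the sum over the entries.

## 3 Theory

Each type $j\in[p]$ has *noise events*, which form independent Poisson processes of rates $\lambda_j>0$. Independently for every event of type $i$ and every $j\ne i$, one of three things happens.

- With probability $a_{ij}<1$, it triggers a simultaneous event of type $j$.
- With probability $b_{ij}$, it triggers an event of type $j$ after a delay with law $\nu_{ij}/b_{ij}$. Here $\nu_{ij}$ is any atomless measure on $(0,\infty)$ of mass $b_{ij}$.
- Otherwise, it triggers no event of type $j$.

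We put $\mu_{ij}=a_{ij}+\nu_{ij}$, $M=(\mu_{ij})$, $A=(a_{ij})$ and $W=(a_{ij}+b_{ij})$, with zero diagonals. The graph $G$ has an *instant edge* $i\to j$ if $a_{ij}>0$ and a *delayed edge* $i\to j$ if $b_{ij}>0$. A pair may carry both, and they then count as two edges. We assume that the instant edges form a DAG and that $W$ has spectral radius below one. Cycles through delayed edges are allowed.

A *cascade* is a noise event together with its descendants. We observe the stationary process on $[0,T]$, counting simultaneous events with multiplicity. The sequence $S_j$ of events of type $j$ has rate $r_j=\lambda_j+\sum_ir_iW_{ij}$.

### 3.1 Model Class

Identifiability needs no further assumption. For finite-time results, let $\mathcal M=\mathcal M(p,\alpha,\lambda,\tau,K)$ consist of the models in which

1. $\lambda_j\ge\lambda$ and $r_j\le K\lambda$ for all $j$;
2. the row sums of $(I-W)^{-1}$, which are the mean cascade sizes, are at most $K$;
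3. every nonzero $a_{ij}$ or $b_{ij}$ is at least $\alpha$, and $a_{ij}\le1-1/K$;
4. every delay law has mean at most $\tau$.

Throughout, $p\ge3$, $K\ge3$, $\alpha\le1/16$, $\delta\le1/8$ and $\lambda\tau\ge1$. The subclasses with only delayed and only instant edges are $\mathcal M_{\rm del}$ and $\mathcal M_{\rm inst}$.

Except in the statements of theorems, we choose the time unit so that $\tau=1$, and hence $\lambda\ge1$. Constants $c,C,c_0,C_1,\dots$ are positive and depend only on $K$.

### 3.2 Identifiability

Suppose that $u$ has no incoming edge and that the instant edge $u\to v$ is the only edge into $v$. Then $(S_u,S_v)$ consists of three independent Poisson processes: lone $u$-events, lone $v$-events, and simultaneous pairs. We obtain the same three rates from the edge $v\to u$ with
$$\lambda_v'=r_v,\qquad a'_{vu}=a_{uv}\lambda_u/r_v,\qquad\lambda_u'=(1-a_{uv})\lambda_u .$$
All other mechanisms are unchanged, so this *reversal* preserves the law of the whole process.

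In particular, the law of an isolated instant pair never determines its direction. The low-noise condition $\lambda_v<(1-a_{uv})\lambda_u$ of [1, Theorem 1] is equivalent to $r_v<r_u$. It selects, from two models with the same law, the one whose cause is the more frequent type.

Recursively, call a node *free* if it has no incoming edge, or if its only incoming edge is an instant edge from a free node. The edges into free nodes form a forest. The *essential graph* $G^\circ$ is $G$ with these edges made undirected. It retains the labels "instant" and "delayed".

**Theorem 1.** *Two models have the same law if and only if they are related by a finite sequence of reversals. The law determines $G^\circ$, and it determines the direction of no undirected edge of $G^\circ$.*

The proof is in Appx. A.4 and rests on three lemmas.

**Instant Effects** A *pattern* is the multiset of all types seen at one time stamp. Given the patterns that occur, apply the following *pattern rules*.

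- Join $i$ and $j$ if $\{i,j\}$ occurs.
- For distinct neighbours $i,j$ of $k$, orient $i\to k\leftarrow j$ in two cases: $i,j$ are not joined and $\{i,j,k\}$ does not occur, or they are joined and $\{i,j,k,k\}$ occurs.
- *Propagate*: while a node has an oriented incoming instant edge, orient its undirected edges away from it.

These are continuous-time versions of the local criteria of Xiang et al. [2], followed by a variant of Meek's first rule [3]. Call a node *simple* if it and each of its instant ancestors has at most one instant parent.

**Lemma 1.** *Applied to the patterns of positive rate, the rules find exactly the instant edges and orient none wrongly. They leave undirected exactly the edges into simple nodes. In $\mathcal M$, the patterns seen in $[0,T]$ give the same output with probability at least $1-3p^3e^{-c\lambda\alpha^3T}$.*

**Delayed Effects** For an instant edge $u\to v$ into a simple node, let $S_{uv}$ be the time stamps at which both types occur. These are the $u$-events that trigger $v$ instantly, so their rate is $r_{uv}=r_ua_{uv}$. A *stream* is either some $S_j$ or some $S_{uv}$.

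For streams $x,y$, let $\Gamma_{xy}(I)$ be the rate of pairs $(s,t)\in S_x\times S_y$ from the same cascade with $t-s\in I$, where an event may be paired with itself. Because cascades form a Poisson process, this is the covariance measure of the two streams. It is therefore determined by the observed law. Let $\Gamma=(\Gamma_{ij})_{i,j\in[p]}$ and $\Sigma=\Gamma(\{0\})$.

**Lemma 2.** *There are numbers $d_j>0$ and nonnegative measures $g_j=1+[g_j]_+$, invertible among finite signed measures on $[0,\infty)$, with the following properties. Put $d=\operatorname{diag}(d_j)$, $g=\operatorname{diag}(g_j)$ and $U=(I-M)g$.*

*(a) $[\Gamma U]_+=0$, and $X=Ud^{-1}\big[U^*[\Gamma X]_+\big]_+$ for every vector $X$ of finite signed measures on $(0,\infty)$.*

*(b) $[g_j]_+\ge(r_i/r_j)[\tilde\nu_{ij}\nu_{ij}]_+$ for all $i\neq j$.*

*(c) $\Sigma$ is positive definite, and $\Sigma_{PP}A_{Pj}=\Sigma_{Pj}$ for the set $P$ of instant parents of $j$.*

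*(d) In $\mathcal M$, the row and column sums of $(|U_{ij}|_1)$ are at most $C$. Moreover, $\Sigma\succeq\lambda K^{-2}I$, and $\|X\|\le C\lambda^{-1}\|[\Gamma X]_+\|$ for $X$ as in (a).*

Write column $j$ of $U$ as $e_j-A_{\cdot j}+X^{(j)}$. By (a), $X^{(j)}$ is the unique solution on $(0,\infty)$ of the linear equation
$$[\Gamma(e_j-A_{\cdot j}+X)]_+=0 . \tag{2}$$
Since $X^{(j)}_j=[g_j]_+$ and $X^{(j)}_i=-[\mu_{ij}g_j]_+$ for $i\ne j$, we have
$$-X^{(j)}_i-a_{ij}X^{(j)}_j=\nu_{ij}g_j . \tag{3}$$
So once the instant parents of $j$ are known, its delayed parents follow.

**Mixed Effects** It remains to orient the instant edges into nodes that are simple but not free. If $u$ causes $v$, then the past of a $u$-event does not depend on whether a $v$-event accompanies it. For each endpoint $w\in\{u,v\}$, we therefore consider the contrast
$$Z_w=\Big(\big[\Gamma_{i,uv}/r_{uv}-\Gamma_{iw}/r_w\big]_+\Big)_{i\in[p]} .$$
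Call an instant edge $u\to v$ into a simple node *critical* if either (i) $u$ is free and $v$ is not, or (ii) $u$ has no instant parent and is not free.

**Lemma 3.** *Let $u\to v$ be an instant edge into a simple node. Then $Z_u=0$. If $v$ is free, then also $Z_v=0$. If the edge is critical, then $Z_v\ne0$, and in $\mathcal M$ we have $\|Z_v\|\ge c_0\alpha^2$.*

### 3.3 Lower Bounds

For a class of models, let $T^*$ be the infimum of those $T$ for which some estimator returns $G^\circ$ with probability at least $1-\delta$ under every model of the class.

**Theorem 2.** *For an absolute constant $c>0$,*
$$T^*(\mathcal M)\ge\frac{c\,\tau}{\alpha^5}\log\frac p\delta,\qquad T^*(\mathcal M_{\rm del})\ge\frac{c\,\tau}{\alpha^2}\log\frac p\delta,\qquad T^*(\mathcal M_{\rm inst})\ge\frac{c}{\lambda\alpha^3}\log\frac p\delta .$$
*This remains true if $G$ is known to be a DAG and all delay laws are known to be uniform on $(0,\tau)$.*

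The proof is in Appx. A.5. The hard instance is an instant edge whose endpoints share a delayed cause. Informally, its direction shows only in cascades that use all three edges. These add about $\lambda\alpha^3T$ near-coincidences between an instant pair and a lone event. Chance contributes about $\lambda^2\alpha\tau T$ such coincidences, and the signal exceeds the square root of this number only when $T\gtrsim\tau\alpha^{-5}$.

By contrast, if the matchings are given, time of order $(\lambda\alpha)^{-1}\log(p/\delta)$ suffices, because noise events use each edge at Poisson rate at least $\lambda\alpha$.

### 3.4 Connection to Hawkes Processes

For a linear Hawkes process, the analogue of Eq. (2) is the Wiener–Hopf equation of Bacry and Muzy [4], and no factor $g_j$ appears. Here that factor arises because an event triggers at most one child of each type. It is also what orients a critical edge of kind (ii), as the proof of Lemma 3 shows.

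## 4 Algorithm

We now turn the three lemmas into an estimator. It never constructs a matching and never searches over graphs.

### 4.1 High Level Overview

Let $T=3m\ell$ with an integer $m$ and $\ell\ge1$.

1. **Pattern Search**: Apply the pattern rules to the observed patterns.
2. **Covariance Estimation**: Compute $\hat r_y$ and $\hat\Gamma_{iy}$ for all types $i$ and streams $y$, as described below.
3. **Edge Orientation**: Orient an undirected edge as $u\to v$ if the plug-in contrast satisfies $\|\hat Z_v\|>c_0\alpha^2/2$. Then propagate.
4. **Delayed Edge Selection**: For each node $j$ on no undirected edge, solve an empirical version of Eq. (2) and threshold Eq. (3).

If a step is ill-defined, the output is arbitrary.

**Covariance Estimation** Let $N_y$ be the counting measure of stream $y$, and $\hat r_y=N_y([0,T])/T$. Cut $[0,T)$ into blocks $B_1,\dots,B_m$ of length $3\ell$, with middle thirds $J_k$. Define measures on $[-\ell,\ell]$ by
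$$\hat Q_k(I)=\frac1\ell\int_{J_k}\big(N_x(t-I)-\hat r_x|I|\big)\big(N_y(dt)-\hat r_y\,dt\big). \tag{4}$$
For each $k$, find the smallest $\|\cdot\|$-ball centred at $\hat Q_k$ that contains more than half of the $m$ estimates. Let $\hat\Gamma_{xy}$ be the centre with the smallest radius.

**Lemma 4.** *In $\mathcal M$, let $x$ be a type and $y$ a stream with $r_y\ell\ge1$. With probability at least $1-Ce^{-cm}$,*
$$|\hat r_z-r_z|\le\sqrt{r_z/\ell}\quad(z=x,y),\qquad\|\hat\Gamma_{xy}-\Gamma_{xy}\|\le C\sqrt{r_xr_y/\ell}.$$

The proof is in Appx. A.6. The factor $\sqrt{r_y}$ matters because the streams $S_{uv}$ are rare.

**Delayed Edge Selection** Let $P$ be the instant parents found for $j$, and $\hat\Sigma=\hat\Gamma(\{0\})$. Put $\hat a_P=\hat\Sigma_{PP}^{-1}\hat\Sigma_{Pj}$, and $\hat a_i=0$ for $i\notin P$. Find any vector $X$ of signed measures on $(0,\infty)$ that satisfies the convex constraints
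$$|X|_1\le C_1,\qquad\big\|[\hat\Gamma(e_j-\hat a+X)]_+\big\|\le c_1\lambda\alpha . \tag{5}$$
For $i\ne j$, report a delayed edge $i\to j$ if $-(X_i+\hat a_iX_j)\big((0,2]\big)>\alpha/4$.

We can now state the main result.

**Theorem 3.** *With suitable $m,\ell,C_1,c_1$, the estimator returns $G^\circ$ with probability at least $1-\delta$ under every model in $\mathcal M$, using time $T\le C\tau\alpha^{-5}\log(p/\delta)$. Moreover, up to factors depending only on $K$,*
$$T^*(\mathcal M)\asymp\frac{\tau}{\alpha^5}\log\frac p\delta,\qquad T^*(\mathcal M_{\rm del})\asymp\frac{\tau}{\alpha^2}\log\frac p\delta,\qquad T^*(\mathcal M_{\rm inst})\asymp\frac{1}{\lambda\alpha^3}\log\frac p\delta .$$

For consistency alone, the class parameters need not be known.

**Corollary 4.** *There is a single estimator that, under every model with finite mean delays, almost surely returns $G^\circ$ for all sufficiently large $T$.*

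Both proofs are in Appx. A.7.

## 5 Related Work

The closest work is that of Cüppers et al. [1], to whom the model is due. Corollary 4 gives the consistency they seek without matchings, Theorem 1 shows that $G^\circ$ is the most one can recover, and Theorem 3 gives the optimal rate.

With only instant effects, the counts in a time window follow the Poisson branching structural causal model of Qiao et al. [5]. Xiang et al. [2] identify its skeleton and local orientations from generating functions, and we claim no novelty for the idea behind Lemma 1. Later work treats latent confounders [6] and non-Poisson noise [7]. These count models have no delays. Structural Hawkes processes [8] combine instant and lagged effects in discrete time, but use Poisson offspring.

For point processes with only delayed effects, orientation by time order is classical [9, 4]. Linkerhägner et al. [10] show that time of order $\log p$ is necessary and sufficient for Hawkes networks with a known exponential kernel, bounded in-degree and weak coupling. They leave the optimal dependence on the coupling open. Mossel and Sridhar [11] recover the undirected graph of a non-stationary Hawkes process in polylogarithmic time. Neither paper covers one-to-one or instant triggers. Inference from unmatched events also has a long history for infinite-server queues [12, 13].

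Several of our tools are borrowed. The cascade representation follows Hawkes and Oakes [14], and $g_j$ is a Spitzer–Baxter factor [15]. Constraint (5) is modelled on the Dantzig selector [16]. The choice among blocks is the median method of Nemirovski and Yudin, in the form of Hsu and Sabato [17]. Decoupling and symmetrization are standard [18].

## 6 Conclusion

We showed that unmatched event sequences determine the causal graph up to the roots of its free trees, and we found the minimax time needed to recover it. Instant edges whose endpoints share a delayed cause attain the worst case, with exponent 5.

**Limitations** Our guarantees concern a new estimator and do not show that CASCADE itself is consistent. We assume stationarity, positive noise rates, exact time stamps with multiplicities, and no hidden types. The constants are not optimized in $K$. Problem (5) is infinite-dimensional, and we analyse neither its discretization nor its practical performance.

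**Future Work** If $\lambda\tau<1$, our upper bounds hold with $\tau$ replaced by $1/\lambda$, but we do not claim that they remain sharp. Cascades then rarely overlap, and it would be interesting to know how the exponents change as the load decreases.

# A Theory

We use four published facts. Let $\eta$ be a Poisson process with finite intensity $\Lambda$, let $F$ be a bounded function of it, and put $D_\xi F=F(\eta+\delta_\xi)-F(\eta)$.

**(F1)** [21, Ch. 18] $\operatorname{Var}F=\sum_{n\ge1}\frac1{n!}\int(\mathbb ED_{\xi_1}\cdots D_{\xi_n}F)^2\,d\Lambda^{\otimes n}$.

**(F2)** [21, Ch. 19] If the intensity is $(1-t)\Lambda_0+t\Lambda_1$, then $\frac d{dt}\mathbb EF=\int\mathbb ED_\xi F\,(\Lambda_1-\Lambda_0)(d\xi)$.

**(F3)** [20] $\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le\mathbb E\big[e^F\int\psi(D_\xi F)\Lambda(d\xi)\big]$, where $\psi(s)=se^s-e^s+1\le s^2e^{|s|}$.

**(F4)** [19] If random variables $Y_0=0,Y_1,\dots,Y_n$ satisfy $\mathbb E(Y_l-Y_k)^4\le(H_l-H_k)^2$ for all $k<l$, where $0=H_0\le\dots\le H_n$, then $\mathbb E\max_kY_k^4\le CH_n^2$ with an absolute constant $C$.

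## A.1 Proof - Instant Effects

*Proof of Lemma 1.* Noise times and positive delays are atomless. So, almost surely, the events at one time stamp form a single tree of instant triggers, in which the children of an event have distinct types. Conversely, each such tree has positive rate, because $\lambda_j>0$ and $a_{ij}<1$.

Hence $\{i,j\}$ occurs exactly when an instant edge joins $i$ and $j$. Now let $i,j$ be neighbours of $k$. If they are not adjacent, a tree on $\{i,j,k\}$ must use both edges at $k$, which is possible unless both point to $k$. If they are adjacent, the three nodes form a transitive triangle. In a tree on these types only the sink of the triangle can appear twice, and the tree using all three edges has the sink twice and the other types once. The second rule thus orients exactly the edges into nodes with at least two instant parents.

Propagation is sound: if $j$ has an oriented incoming edge, any second instant edge into $j$ was oriented by the second rule. A non-simple node is reached by an instant path, possibly of length zero, from a node with two instant parents. So all instant edges into it get oriented. An edge into a simple node could be oriented only by propagation from an edge into its parent, which is also simple. No such edge can be the first, so none is oriented.

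The rules inspect at most $3p^3$ patterns, each with at most four events. In $\mathcal M$ we have $\prod_l(1-a_{jl})\ge\exp(-K\sum_la_{jl})\ge e^{-K^2}$. Noise events therefore start each possible inspected pattern at Poisson rate at least $\lambda\alpha^3e^{-4K^2}$. A union bound finishes the proof. $\square$

## A.2 Proof - Delayed Effects

*Proof of Lemma 2.* Let $R=\sum_{n\ge0}M^n=(I-M)^{-1}$. The entry $R_{ki}$ is the mean measure of the lags of the type-$i$ descendants of a type-$k$ event, the event itself included.

Classify pairs of events in one cascade by the type $k$ of their last common ancestor. Either the ancestor belongs to the pair, or the two events descend from children of different types. Since $R_{ki}=1_{k=i}+\sum_l\mu_{kl}R_{li}$, this gives
$$\Gamma_{ij}=\sum_kr_k\Big(\tilde R_{ki}R_{kj}-\sum_l\tilde\mu_{kl}\mu_{kl}\tilde R_{li}R_{lj}\Big).$$
That is, $\Gamma=R^*\Omega R$, where $\Omega$ is diagonal with $\Omega_j=r_j-\sum_ir_i\tilde\mu_{ij}\mu_{ij}$.

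**Factorization** Put
$$d_j=r_j-\sum_ir_ia_{ij}^2\in[\lambda_j,r_j],\qquad\kappa_j=d_j^{-1}\sum_ir_i(\tilde\mu_{ij}\mu_{ij}-a_{ij}^2),$$
so that $\Omega_j=d_j(1-\kappa_j)$. The measure $\kappa_j$ is nonnegative, symmetric and atomless, and
$$1-\kappa_j(\mathbb R)=d_j^{-1}\Big(r_j-\sum_ir_iW_{ij}^2\Big)\ge\lambda_j/r_j>0 .$$
Thus $L_j=\sum_{n\ge1}\kappa_j^n/n$ is finite, symmetric and atomless. Define $g_j=\exp([L_j]_+)$, the convolution exponential, whose inverse is $\exp(-[L_j]_+)$. Then $\tilde g_jg_j=\exp(L_j)=(1-\kappa_j)^{-1}$, so $g^*\Omega g=d$.

(a) The matrix $\Gamma U=R^*\Omega g=R^*(g^*)^{-1}d$ is supported on $(-\infty,0]$. Also $U^*\Gamma U=d$, and $U^{-1}=g^{-1}R$ is supported on $[0,\infty)$. So $U^*\Gamma X=dU^{-1}X$ is carried by $(0,\infty)$. As $U^*$ is supported on $(-\infty,0]$, we get $dU^{-1}X=[U^*\Gamma X]_+=[U^*[\Gamma X]_+]_+$.

(b) We have $[g_j]_+\ge[L_j]_+\ge[\kappa_j]_+$ and $d_j\le r_j$.

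(c) A convolution with an atomless factor is atomless, so $\Sigma=(I-A)^{-\top}d\,(I-A)^{-1}$. The $(i,j)$ entry of $\Sigma(I-A)$ is $((I-A)^{-1})_{ji}\,d_j$. It vanishes for $i\in P$ by acyclicity.

(d) The row sums of $(I-W)^{-1}$ are at most $K$ by assumption. So are its column sums, because $r_j=\sum_i\lambda_i((I-W)^{-1})_{ij}$. The same then holds for $I+W$, which gives $\|\Sigma^{-1}\|_{\rm op}\le K^2/\lambda$.

Next, $\kappa_j(\mathbb R)\le1-1/K$ and $\int|t|\,d\kappa_j\le2\sum_ir_ib_{ij}/d_j\le2K$. Hence $|L_j|_1\le\log K+2K^2$, and $|g_j|_1\le C$ by (1). Since $|\mu_{ij}|_1\le2W_{ij}$, the bounds on $U$ follow. The bound on $\|X\|$ follows from these, (a) and (1). $\square$

## A.3 Proof - Mixed Effects

*Proof of Lemma 3.* Whether a $u$-event at time $t$ triggers $v$ instantly is independent of all events of its cascade strictly before $t$. Thus $[\Gamma_{i,uv}]_+=a_{uv}[\Gamma_{iu}]_+$, which gives $Z_u=0$ and
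$$Z_v=[\Gamma x]_+,\qquad x=e_u/r_u-e_v/r_v .$$
An event of a free type $w$ is simultaneous with the noise event of its cascade, so $[\Gamma_{iw}]_+=0$ for all $i$. If $v$ is free, so is $u$, and $Z_v=0$.

In $\mathcal M$, Markov's inequality gives $\nu_{ij}((0,2])\ge\alpha/2$ for each delayed edge.

**Kind (i)** Here $v$ has a delayed parent $i$. Entry $i$ of $-Z_v$ equals $[\Gamma_{iv}]_+/r_v\ge r_i\nu_{iv}/r_v$. It is nonzero, and in $\mathcal M$ its norm is at least $\alpha/(4K)$.

**Kind (ii)** Here $u$ has a delayed parent $i$. As $u$ has no instant parent and $v$ has only $u$,
$$y:=(I-A)^{-1}x=y_ue_u-\frac{e_v}{r_v},\qquad y_u=\frac{r_v-a_{uv}r_u}{r_ur_v}\ge\frac{\lambda_v}{r_ur_v}.$$
Put $X=[U]_+y$, so that $Uy=x+X$. Lemma 2(a) gives $[\Gamma X]_+=-Z_v$. The two terms of the $u$-th entry of $X$ are both nonnegative, so by Lemma 2(b),
$$X_u=y_u[g_u]_++\frac{[\mu_{uv}g_v]_+}{r_v}\ \ge\ y_u\frac{r_i}{r_u}[\tilde\nu_{iu}\nu_{iu}]_+ .$$
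The measure $\tilde\nu_{iu}\nu_{iu}$ is nonzero, symmetric and atomless. So $X\ne0$, and $Z_v\ne0$ by Lemma 2(a).

In $\mathcal M$, we have $(\tilde\nu_{iu}\nu_{iu})((0,2])\ge\frac12(\alpha/2)^2$, and hence $\|X\|\ge\alpha^2/(16K^3\lambda)$. Lemma 2(d) yields $\|Z_v\|\ge c_0\alpha^2$. $\square$

## A.4 Proof - Identifiability

We first record an observation that is also used in Appx. A.7.

**Orientation** *Start from the output of Lemma 1. Correctly orient a set of edges that contains all critical edges and no edge into a free node, and then propagate. The result is the instant part of $G^\circ$.*

To see this, let $v$ be simple and not free, with an instant parent. Let $v_0\to\dots\to v_n=v$ be the instant path from a node without instant parents, and let $v_l$ be its first non-free node. If $l\ge1$, then $v_{l-1}\to v_l$ is critical. If $l=0$, then $v_0\to v_1$ is critical. In both cases the edge into $v$ ends up oriented. Propagation never orients an edge into a free node, because the parent of a free node is free.

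*Proof of Theorem 1.* Reversals preserve the law, as shown in Sec. 3.2. They also preserve our standing assumptions and $G^\circ$. Each one moves the root of a free tree to a neighbour, so together they can move it to any node of that tree. In particular, no undirected edge has an identifiable direction.

Conversely, suppose we know the law. Apply Lemma 1, orient each remaining edge as $u\to v$ if $Z_v\ne0$, and propagate. By Lemma 3 and the observation, this gives the instant part of $G^\circ$. Nodes on undirected edges are free and have no delayed parents. For every other node $j$, Lemma 2(c) determines $A_{\cdot j}$, and Eqs. (2) and (3) determine the delayed parents. So the law determines $G^\circ$.

Two models with the same law can therefore be given the same graph $G$ by reversals. Given $G$, Lemma 2(c) determines $A$. Eq. (2) then determines $U$, and with it $g_j=U_{jj}$ and $M=I-Ug^{-1}$. The rates $r_j$ finally determine the $\lambda_j$, so the two models coincide. $\square$

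## A.5 Proof - Lower Bounds

The following lemma compares two cluster processes that are hidden in the same Poisson background. For a finite configuration $\xi$, let $\xi^{(n)}$ count its ordered $n$-tuples of distinct points.

**Lemma 5.** *Let $\Lambda_0,\Lambda_1$ be finite measures on configurations of at most three points. Let $N_t$ be the superposition of a Poisson process $\Pi$ with finite intensity $\rho$ and an independent Poisson family of configurations with intensity $(1-t)\Lambda_0+t\Lambda_1$. If $\int\xi^{(n)}(\Lambda_1-\Lambda_0)(d\xi)$ has density $q_n$ with respect to $\rho^{\otimes n}$, then*
$$4\,\mathrm{TV}(N_0,N_1)^2\le\mathcal I:=\sum_{n=1}^3\frac1{n!}\int q_n^2\,d\rho^{\otimes n}.$$

*Proof.* Let $F$ be an indicator function, and let $D^n$ be the $n$-fold difference with respect to single points. Inclusion–exclusion gives $F(N+\xi)-F(N)=\sum_{n\ge1}\frac1{n!}\int D^nF(N)\,d\xi^{(n)}$. By (F2),
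$$\frac d{dt}\mathbb EF(N_t)=\sum_{n=1}^3\frac1{n!}\int\mathbb E[D^nF(N_t)]\,q_n\,d\rho^{\otimes n}.$$
Let $F_t(\Pi)=\mathbb E[F(N_t)\mid\Pi]\in[0,1]$. Then $\mathbb ED^nF(N_t)=\mathbb ED^nF_t(\Pi)$. By Cauchy–Schwarz and (F1), the squared derivative is at most $\mathcal I\operatorname{Var}F_t(\Pi)\le\mathcal I/4$. Now integrate over $t\in[0,1]$. $\square$

*Proof of Theorem 2.* For each class, we construct two models on three nodes with different essential graphs, whose laws on $[0,T]$ satisfy
$$1-\mathrm{TV}\ge0.9^{\,T/\ell+2}. \tag{6}$$
Here $\ell$ will be of order $\alpha^{-5}$, $\alpha^{-2}$ and $(\lambda\alpha^3)^{-1}$, respectively.

This suffices. Take $k=\lfloor p/3\rfloor$ disjoint triples, choose one of the two models on each by a fair coin, and leave any other nodes isolated with rate $\lambda$. No estimator gets all coins right with probability above $(1-\frac12\,0.9^{T/\ell+2})^k$. If this is at least $1-\delta$, then $k\cdot0.9^{T/\ell+2}\le4\delta$, so $T/\ell+2\ge9\log\frac k{4\delta}$. Since $\frac k{4\delta}\ge2$ and $p\le5k$, we get $T/\ell\ge6\log\frac k{4\delta}\ge\log\frac p\delta$.

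**Mixed Effects** Put $\beta=2\alpha(1-\alpha)$ and $\gamma=2\alpha^2$. The first model has nodes $w,u,v$, delays uniform on $(0,1)$, and
$$a_{uv}=\alpha,\quad b_{wu}=2\alpha,\quad b_{wv}=\beta,\qquad\lambda_w=\lambda,\quad\lambda_u=2\lambda,\quad\lambda_v=2\lambda(1-\alpha).$$
The second model swaps $u$ and $v$. Both lie in $\mathcal M$, as $r_u=r_v=2\lambda(1+\alpha)$ and mean cascade sizes are at most $1+4\alpha$.

Record a simultaneous $u,v$ pair as one point with a new mark $z$. In the first model, noise events of types $u$ and $v$ give single points $u,v,z$ at rates $2\lambda(1-\alpha)$, $2\lambda(1-\alpha)$ and $2\lambda\alpha$. A $w$-event gives the following configurations, whose later points have independent uniform delays.

| $w$ | $wu$ | $wv$ | $wz$ | $wuv$ | $wzv$ |
|---|---|---|---|---|---|
| $(1-2\alpha)(1-\beta)$ | $\beta(1-\beta)$ | $\beta(1-\beta-\gamma)$ | $\gamma(1-\beta)$ | $\beta^2$ | $\beta\gamma$ |

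Remove the configurations $wzv$ and $wu$, each at rate $\zeta=\lambda\beta\gamma\le4\lambda\alpha^3$. What remains is symmetric in $u$ and $v$, and so is common to both models. To this common part, the first model adds $wzv$ and $wu$, and the second adds $wzu$ and $wv$.

Cover $[-1,T]$ by at most $T/\ell+2$ consecutive intervals $J$ of length $\ell\ge1$. To each $J$ assign the added configurations that start in $J$. Also assign it an independent Poisson background on $J+[0,1]$ with rates
$$\rho_w=\lambda/4,\qquad\rho_u=\rho_v=\lambda/2,\qquad\rho_z=\lambda\alpha .$$
At most two backgrounds overlap, so they can be split off from the single points of the common part.

Apply Lemma 5 to one interval. The added configurations have the same first moment measures in both models, and the same pair measures for $wu$, $wv$ and $wz$. Only the terms $zv$, $zu$, $wzv$ and $wzu$ differ. Each has Lebesgue density at most $\zeta$ and mass $\zeta\ell$, so its squared density integrates to at most $\zeta^2\ell$. The $n!$ orderings of distinct marks cancel the factor $1/n!$. Using $\lambda\ge1$,
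$$\mathcal I\le\frac{2\zeta^2\ell}{\rho_z\rho_v}+\frac{2\zeta^2\ell}{\rho_w\rho_z\rho_v}\le64\alpha^5\ell+\frac{256\alpha^5\ell}{\lambda}\le320\,\alpha^5\ell .$$
For $\ell=\alpha^{-5}/8000\ge1$, each interval contributes total variation at most $0.1$. Couple the intervals independently, and use the same remaining common part in both models. This proves (6).

**Delayed Effects** Compare the model $b_{wu}=\alpha$, $\lambda_w=\lambda_u=\lambda$ with the empty graph with rates $\lambda$ and $\lambda(1+\alpha)$. The third node is isolated with rate $\lambda$. Beyond a common part, the first model has pairs $wu$ at rate $\lambda\alpha$. The second has the two points of such a pair as separate single-point configurations, with the same intensities. Use the same intervals and the same $\rho_w,\rho_u$. First moments agree, and $\mathcal I=(\lambda\alpha)^2\ell/(\rho_w\rho_u)=8\alpha^2\ell$. So (6) holds with $\ell=\alpha^{-2}/200\ge1$.

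**Instant Effects** Take $a_{wu}=a_{uv}=2\alpha$ and $a_{wv}=2\alpha/(1+2\alpha)$, with $\lambda_w=\lambda$, $\lambda_u=2\lambda$ and $\lambda_v=2\lambda(1-2\alpha)$. Compare this model with its image under swapping $u$ and $v$. The patterns form independent Poisson processes. The rates of $\{u\}$ and $\{v\}$ agree, as do those of $\{w,u\}$ and $\{w,v\}$. So the models differ only in $\{w,u,v,v\}$ versus $\{w,u,u,v\}$, each of rate at most $8\lambda\alpha^3$. Thus $1-\mathrm{TV}\ge e^{-16\lambda\alpha^3T}$, which gives (6) with $\ell=(160\lambda\alpha^3)^{-1}$. $\square$

## A.6 Proof - Covariance Estimation

Let $\eta$ be the Poisson process of cascades and $\Lambda$ its intensity. The cascades that meet a bounded window have finite intensity, so the cited facts apply to them. For a cascade $\xi$, let $|\xi|$ be its number of events and $\xi_z$ its points in stream $z$.

**Lemma 6.** *In $\mathcal M$, with $\theta_0=1/(4K^2)$, every stream $z$ and function $f\ge0$ satisfy*
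$$\int e^{\theta_0|\xi|}\sum_{t\in\xi_z}f(t)\,\Lambda(d\xi)\le Cr_z\int f(t)\,dt .$$

*Proof.* Let $s=(I-W)^{-1}\mathbf 1$, whose entries lie in $[1,K]$. Then $Ws=s-\mathbf 1\le(1-1/K)s$, so the row sums of $W^n$ are at most $K(1-1/K)^n$. The same argument applies to column sums.

Let $m_i=\mathbb Ee^{\theta_0|\xi|}$ for a cascade started by type $i$. We show $m_i\le1+2\theta_0s_i$ by induction on the number of generations retained. The root alone satisfies the bound, and the inductive step is
$$e^{\theta_0}\prod_j(1+2\theta_0W_{ij}s_j)\le e^{\theta_0(2s_i-1)}\le1+\theta_0(2s_i-1)+4K^2\theta_0^2=1+2\theta_0s_i .$$
Hence $m_i\le1+1/(2K)$.

Each event of a cascade corresponds to a walk of types from the root. Condition on a walk of length $n$ being realized, and on its delays. Then $|\xi|$ is stochastically dominated by a sum of $n+1$ independent cascade sizes, one for each event on the walk. Integrating over the start time produces the factor $\int f$. For $z=j$, its coefficient is at most
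$$\sum_{n\ge0}\sum_i\lambda_i(W^n)_{ij}\Big(1+\frac1{2K}\Big)^{n+1}\le C\lambda\le Cr_j .$$
For $z=uv$, extend each walk ending at $u$ by the instant edge to $v$. This multiplies the bound by at most $2a_{uv}$. $\square$

**Lemma 7.** *Let $n_\xi(s)$ and $n_{\xi\xi'}(s)$ be nondecreasing step functions of $s$ with finitely many jumps, which start at zero and end at $n_\xi$ and $n_{\xi\xi'}$. Suppose they vanish unless the cascades meet a fixed bounded window. Then*
$$\mathbb E\sup_s\Big(\int n_\xi(s)\,d(\eta-\Lambda)\Big)^2\le C\int n_\xi^2\,d\Lambda,$$
$$\mathbb E\sup_s\Big(\iint_{\ne}n_{\xi\xi'}(s)\,d(\eta-\Lambda)^{\otimes2}\Big)^2\le C\iint n_{\xi\xi'}^2\,d\Lambda^{\otimes2},$$
*where $\ne$ omits the terms that pair a point of $\eta$ with itself.*

*Proof.* For the double integral, colour the cascades by fair coins, which gives independent Poisson processes $\eta_1,\eta_2$. The integral equals four times the conditional expectation, given $\eta$, of $\iint n_{\xi\xi'}(s)\,d(\eta_1-\Lambda/2)\,d(\eta_2-\Lambda/2)$. By Jensen's inequality, we may pass to this expression and then replace each $\Lambda/2$ by an independent Poisson process of that intensity. The result is
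$$Y(s)=\sum_{\xi,\xi'}\epsilon_\xi\epsilon'_{\xi'}n_{\xi\xi'}(s),$$
a sum over two independent Poisson processes of intensity $\Lambda$ with independent random signs.

Condition on these two processes and put $H(s)=3\sum n_{\xi\xi'}(s)^2$. Apply the fourth-moment Khintchine inequality in each family of signs, and use $(b-a)^2\le b^2-a^2$ for $0\le a\le b$. This gives $\mathbb E(Y(s')-Y(s))^4\le(H(s')-H(s))^2$. By (F4), $\mathbb E\sup Y^2\le C\sum n_{\xi\xi'}^2$. Taking expectations proves the second bound. The first follows in the same way, without the colouring. $\square$

*Proof of Lemma 4.* Put $\sigma=\sqrt{r_xr_y/\ell}$ and $\bar N_z=N_z-r_z\,dt$. We treat $x$ and $y$ as separate labels even if the streams coincide. Note that $r_x\ge1$ and $r_y\le Kr_x$.

**Rates** For $|\theta|\le\theta_0/2$, the exponential formula for Poisson processes and Lemma 6 give $\log\mathbb Ee^{\theta\bar N_z([0,T])}\le C\theta^2r_zT$. Taking $\theta=\pm c/\sqrt{r_z\ell}$ shows that $|\hat r_z-r_z|\le\sqrt{r_z/\ell}$, except with probability $2e^{-cm}$.

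**One Block** Let $Q_k$ be given by Eq. (4) with the true rates. Let $F_{z,k}(t)$ be the norm $\|\cdot\|$ of the measure $I\mapsto\bar N_z((t+I)\cap B_k)$. Define
$$Y_{z,k}=\Big(\frac1{r_z\ell}\int_{B_k}F_{z,k}(t)^2dt\Big)^{1/2},\qquad V_k=\frac{\|Q_k-\Gamma_{xy}\|}{\sigma}+Y_{x,k}+Y_{y,k}.$$
We claim that $\mathbb EV_k\le C_2$.

By Lemmas 7 and 6, the supremum of $\bar N_z(I)^2$ over subintervals of a window of length at most $2h$ has mean at most $Cr_zh$. Summing over dyadic $h\ge1$ with weights $h^{-2}$ gives $\mathbb EF_{z,k}(t)^2\le Cr_z$. So $\mathbb EY_{z,k}\le C$.

The mean of $Q_k$ is the restriction of $\Gamma_{xy}$ to $[-\ell,\ell]$. Lemma 6 gives
$$\Gamma_{xy}(\mathbb R)\le Cr_y, \tag{7}$$
so the bias has norm at most $Cr_y/\ell\le C\sigma$.

For $1\le h\le\ell$ and $s\le h$, let $n_{\xi\xi'}(s)$ count the pairs $(t',t)\in\xi_x\times\xi'_y$ with $t\in J_k$ and $t-t'\in[-h,s]$. Then $\ell(Q_k-\mathbb EQ_k)([-h,s])$ is the sum of the two integrals in Lemma 7, with $n_\xi(s)=n_{\xi\xi}(s)$. The final values satisfy
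$$n_{\xi\xi}^2\le|\xi|^3\,\#(\xi_y\cap J_k),\qquad n_{\xi\xi'}^2\le|\xi||\xi'|\,n_{\xi\xi'} .$$
By Lemma 6, their integrals are at most $Cr_y\ell$ and $Cr_xr_y\ell h$. Therefore
$$\mathbb E\sup_{I\subseteq[-h,h]}|(Q_k-\mathbb EQ_k)(I)|\le C\sigma\sqrt h .$$
Summing with weights $1/h$ over the dyadic $h<\ell$ and $h=\ell$ proves the claim.

**Most Blocks** The blocks are dependent, so we use (F3). Let $L=8C_2$ and $\Phi=\sum_k\min(V_k,L)$, so that $\mathbb E\Phi\le mL/8$. Fix a configuration and add a cascade $\xi$. In block $k$, this has three effects.

- Each new $z$-point $t'$ changes $F_{z,k}(t)$ by at most $1/\max(1,|t-t'|)$, a function of $L^2$ norm 2. It thus changes $Y_{z,k}$ by at most $2/\sqrt{r_z\ell}$.
- Paired with the old configuration, a new $y$-point $t$ changes $\ell Q_k$ by at most $F_{x,k}(t)$ in norm. A new $x$-point $t$ changes it by at most $F_{y,k}(t)$.
- Pairs within $\xi$ change $\ell Q_k$ by at most $|\xi|\,\#(\xi_y\cap B_k)$ in norm.

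If $Y_{x,k}+Y_{y,k}>L$ in the old configuration, then $\min(V_k,L)$ equals $L$ and can drop by at most the change in $Y_{x,k}+Y_{y,k}$. So in that case only the first effect matters. For $t\in B_k$, define
$$f_y(t)=\frac{3+1\{Y_{x,k}+Y_{y,k}\le L\}\,F_{x,k}(t)/\sqrt{r_x}}{\sqrt{r_y\ell}},$$
and define $f_x$ symmetrically. Both are zero outside $[0,T)$. Since $\sigma\ell=\sqrt{r_xr_y\ell}$ and $r_x\ge1$, every configuration satisfies
$$|D_\xi\Phi|\le|\xi|\sum_{z=x,y}\sum_{t\in\xi_z}f_z(t),\qquad\sum_{z=x,y}r_z\int f_z^2\le Cm .$$
By Cauchy–Schwarz, $(D_\xi\Phi)^2\le2|\xi|^3\sum_z\sum_{t\in\xi_z}f_z(t)^2$. Also $|D_\xi\Phi|\le L|\xi|$, because $\xi$ meets at most $|\xi|$ blocks. For $0<\theta\le\theta_0/(2L)$, Lemma 6 now gives the deterministic bound
$$\int(D_\xi\Phi)^2e^{\theta|D_\xi\Phi|}\Lambda(d\xi)\le Cm .$$
Applied to $\theta\Phi$, (F3) then says that $\frac d{d\theta}\big(\theta^{-1}\log\mathbb Ee^{\theta\Phi}\big)\le Cm$. Integrating gives $\log\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le Cm\theta^2$. With $\theta$ a small constant, $\mathbb P(\Phi\ge mL/4)\le e^{-cm}$. Outside this event, more than three quarters of the blocks have $V_k<L$.

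**Selection** On the event that the rates are accurate, expanding Eq. (4) gives
$$\|\hat Q_k-Q_k\|\le\frac{|\hat r_y-r_y|}\ell\int_{B_k}F_{x,k}+\frac{|\hat r_x-r_x|}\ell\int_{B_k}F_{y,k}+2|\hat r_x-r_x||\hat r_y-r_y|\le C\sigma(1+V_k).$$
So more than half of the $\hat Q_k$ lie within $C_3\sigma$ of $\Gamma_{xy}$. The selected ball has radius at most $2C_3\sigma$ and contains one of them. Hence $\|\hat\Gamma_{xy}-\Gamma_{xy}\|\le3C_3\sigma$. $\square$

## A.7 Optimality and Consistency of the Algorithm

*Proof of Theorem 3.* The lower bounds are Theorem 2. For the upper bound on $\mathcal M$, take $m=\lceil C\log(p/\delta)\rceil$ and $\ell=C_4\alpha^{-5}$, where $C_4$ is chosen last. Put $\varepsilon=\ell^{-1/2}$.

There are at most $2p$ streams, each of rate at least $\lambda\alpha$. So with probability at least $1-\delta$, Step 1 gives the output of Lemma 1 and all bounds of Lemma 4 hold. We work on this event.

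**Edge Orientation** For a type $i$ and a stream $y$, Lemma 4 and Eq. (7) give
$$\Big\|\frac{\hat\Gamma_{iy}}{\hat r_y}-\frac{\Gamma_{iy}}{r_y}\Big\|\le C\varepsilon\sqrt{\frac{r_i}{r_y}}+\frac{C\varepsilon}{\sqrt{r_y}}\le\frac{C\varepsilon}{\sqrt\alpha}=\frac{C\alpha^2}{\sqrt{C_4}} .$$
For large $C_4$, every contrast is estimated to within $c_0\alpha^2/4$. By Lemma 3, the test orients every critical edge, orients no edge wrongly, and orients no edge into a free node. By the observation in Appx. A.4, Step 3 returns the instant part of $G^\circ$.

**Instant Probabilities** Nodes skipped in Step 4 are free and have no delayed parents. Fix any other node $j$. Its set $P$ is correct, and $|P|\le K/\alpha$. Every entry of $\hat\Gamma-\Gamma$ has norm at most $C\lambda\varepsilon$, which also bounds the entries of $\hat\Sigma-\Sigma$. By Lemma 2(d), the least singular value of $\hat\Sigma_{PP}$ is at least $\lambda K^{-2}-C|P|\lambda\varepsilon\ge\lambda/(2K^2)$. By Lemma 2(c), the entries of $\hat\Sigma_{Pj}-\hat\Sigma_{PP}A_{Pj}$ are at most $C\lambda\varepsilon$ in absolute value. Hence
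$$|\hat a-A_{\cdot j}|_1\le C|P|\varepsilon\le C\varepsilon/\alpha .$$

**Delayed Edges** Choose $C_1$ to bound all $|X^{(j)}|_1$, as Lemma 2(d) allows. For every $X$ with $|X|_1\le C_1$, Eqs. (1) and (7) give
$$\|\hat\Gamma(e_j-\hat a+X)-\Gamma(e_j-A_{\cdot j}+X)\|\le C\lambda\big(\varepsilon+|\hat a-A_{\cdot j}|_1\big)\le c_1\lambda\alpha, \tag{8}$$
once $C_4$ is large in terms of $c_1$. By Eq. (2), $X^{(j)}$ is then feasible for (5), and every feasible $X$ satisfies $\|[\Gamma(X-X^{(j)})]_+\|\le2c_1\lambda\alpha$. Lemma 2(d) gives $\|X-X^{(j)}\|\le Cc_1\alpha$.

By Eq. (3), the thresholded quantity differs from $(\nu_{ij}g_j)((0,2])$ by at most $Cc_1\alpha+C|\hat a-A_{\cdot j}|_1$. This is below $\alpha/8$ if we choose first $c_1$ small and then $C_4$ large. The target is zero when there is no delayed edge $i\to j$, and at least $\nu_{ij}((0,2])\ge\alpha/2$ when there is one. So Step 4 is correct.

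**Subclasses** In $\mathcal M_{\rm del}$, run only Steps 2 and 4, with $\hat a=0$. Then Eq. (8) needs only $\ell=C\alpha^{-2}$. In $\mathcal M_{\rm inst}$, the simple nodes are exactly the free nodes. Step 1 alone then returns $G^\circ$, and Lemma 1 gives the stated time. $\square$

*Proof of Corollary 4.* A fixed model with finite mean delays lies in $\mathcal M(p,1/n,1/n,n,n)$ for all large $n$. For $n\ge16$, choose times $T_n\uparrow\infty$ such that Theorem 3 applies to this class with $\delta=2^{-n}$ using only the data in $[0,T_n]$. For $T_n\le T<T_{n+1}$, return that estimate. By the Borel–Cantelli lemma, almost surely only finitely many of these estimates are wrong. $\square$
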